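\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{{\mathbb{E}}}
\allowdisplaybreaks

\title{How Many Stages Does the MAP Estimator Need?\\ Exact and Superquadratic Bounds for\\ Time-Reversible Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a time-reversible continuous-time Markov chain (CTMC) is monitored through queries, its maximum a-posteriori probability (MAP) estimate passes through finitely many stages between two queries. Liyanaarachchi, Ulukus and Akar proved this and used it to represent the MAP estimator by their piecewise-constant $p$-MAP estimator. We ask how many stages an exact representation needs for a source with $S$ states. For stars, the worst case is exactly $2S-2$. For birth and death chains with symmetric rates, it is exactly $\binom{S-1}{2}+1$. Our main result is that no quadratic bound holds for general time-reversible CTMCs. We construct symmetric generators, with all transition rates arbitrarily close to one, that need $\Omega(S^2\sqrt{\log S})$ stages after every possible sample. The general upper bound remains $O(S^3)$. The construction rests on a result of separate interest: the upper envelope of $n$ polynomials of degree at most $D$ can have $\Omega(nD\min\{\sqrt{\log n},\sqrt{D}\})$ pieces.
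\end{abstract}

\section{Introduction}\label{sec:intro}
A remote monitor that samples a source only occasionally has to act on old information most of the time. For a Markov source $X(t)$ with estimate $\hat X(t)$, a standard measure of tracking quality is the mean binary freshness (MBF) \cite{AU},
\begin{align}
\e[\Delta]=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb{P}\big(X(t)=\hat X(t)\big)\,dt .
\end{align}
The martingale estimator holds the last sample until a new one arrives. The MAP estimator reports the most likely state given the last sample and its age, and thereby maximizes the MBF.

To analyze the MAP estimator, Liyanaarachchi, Ulukus and Akar \cite{LUA} introduced the $p$-MAP estimator. After a sample with value $i$, it moves through $K_i$ constant stages as the sample ages. They showed that, for a time-reversible CTMC, finitely many stages reproduce the MAP estimator exactly \cite[Lemma~3]{LUA}. The monitor stores one threshold per change of stage, and their closed-form MBF expression has $S\sum_iK_i$ terms for a source with $S$ states. The number of stages is therefore the size of their solution. We study how far ``finitely many'' can be sharpened.

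A count of coefficients suggests that $O(S^2)$ stages should suffice. After a given sample, the MAP estimator compares $S$ transition probabilities, each a combination of the same $S$ exponentials, and prescribing one change of the estimate uses up one coefficient. We show that this guess is wrong. We also study stars and birth and death chains (BDCs), the two families that motivate time reversibility in \cite{LUA}. Our results are as follows.
\begin{itemize}
\item For stars, $2S-2$ stages always suffice, and some stars need this many (Theorem~\ref{thm:star}).
\item For BDCs with symmetric rates, $\binom{S-1}{2}+1$ stages always suffice, and some such chains need this many (Theorem~\ref{thm:bdc}).
\item For every large $S$, there are time-reversible CTMCs that need $\Omega(S^2\sqrt{\log S})$ stages after every possible sample (Theorem~\ref{thm:main}). They can be taken arbitrarily close to the chain with all rates equal, which needs one stage.
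\end{itemize}
These results concern attaining the MBF of the MAP estimator exactly. They give no quantitative lower bound on the freshness lost with fewer stages. For general time-reversible CTMCs, a gap remains between our lower bound and the upper bound $O(S^3)$.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:prelim} collects the classical facts that we use, and Section~\ref{sec:model} defines the number of stages. Section~\ref{sec:exact} treats stars and BDCs, and Section~\ref{sec:general} treats general time-reversible CTMCs. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
Query-based sampling of CTMCs under binary freshness was studied in \cite{AU} for the martingale estimator. Two-stage structured estimators appeared in \cite{ITW}, and multi-stage ones in \cite{Multi,LUA}. The finiteness proof in \cite{LUA} counts the zeros of pairwise differences of transition probabilities. Lemma~\ref{lem:basic}(a) below is the quantitative form of that argument. In discrete time, MAP estimators have been used to minimize the age of incorrect information \cite{CUA,ZAS}, and \cite{ZAS} reduces their memory by switching early to the most likely stationary state. We know of no earlier lower bound in terms of $S$ on the number of stages of a time-reversible source.

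The stages are the pieces of an upper envelope, so the question belongs to the theory of Davenport--Schinzel sequences \cite{DS,SA}. Roselle and Stanton \cite{RS} showed that a sequence on $S$ symbols, in which every pair alternates $O(S)$ times, can have length $\Theta(S^3)$. Hence a bound of order $S$ on pairwise crossings cannot by itself improve the cubic bound. Wellman and Pettie \cite{WP} constructed long sequences with fewer alternations per pair. These constructions are combinatorial, and they do not produce polynomials or exponential sums of the corresponding order. The classical geometric realization of a superlinear envelope is due to Wiernik and Sharir \cite{WS}. It uses line segments and gains an inverse-Ackermann factor.

Our construction borrows two combinatorial ideas. Pairs alternate in private intervals, as in \cite{RS}, and each symbol is reused along several directions of a grid, as in \cite{WP}. The new step is to realize such a pattern by polynomials of low degree. For BDCs, we use the spectral representation of Karlin and McGregor \cite{KM}, and preservation of unimodality in the spirit of Keilson and Kester \cite{KK}.

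\section{Preliminaries}\label{sec:prelim}
Let $Q=\{q_{ij}\}$ be the generator of an irreducible CTMC with $S\geq2$ states, stationary distribution $\bm\pi$ and transition matrix $P(t)=e^{Qt}$. The chain is time-reversible if $\pi_iq_{ij}=\pi_jq_{ji}$ for all $i,j$. In particular, every symmetric generator is time-reversible. For a time-reversible chain,
\begin{align}\label{eq:spec}
P_{ij}(t)=\pi_j\sum_{l=0}^{S-1}\phi_l(i)\phi_l(j)e^{-d_lt},
\end{align}
where $0=d_0<d_1\leq\dots\leq d_{S-1}$, $Q\phi_l=-d_l\phi_l$, and the $\phi_l$ are orthonormal with respect to $\bm\pi$. We use three classical facts.

\begin{fact}[Descartes' rule, see \cite{Jameson}]\label{fact:descartes}
Let $\lambda_1<\dots<\lambda_L$, and let $c_1,\dots,c_L$ be real and not all zero. The number of real zeros of $\sum_lc_le^{-\lambda_lt}$, counted with multiplicity, is at most the number of sign changes in $c_1,\dots,c_L$, where zeros are skipped.
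\end{fact}

For a real vector $g$, let $s^-(g)$ be its number of sign changes when zeros are skipped. Let $s^+(g)$ be the largest number of sign changes obtainable by assigning signs to its zeros.

\begin{fact}[\cite{Schwarz}]\label{fact:tp}
Let $M$ be a tridiagonal matrix with positive entries directly above and below the diagonal. Every nonzero solution of $g'=Mg$ satisfies $s^+(g(t))\leq s^-(g(0))$ for all $t>0$.
\end{fact}

\begin{fact}[\cite{DS}]\label{fact:ds}
A sequence on $n$ symbols, with no two consecutive terms equal and no subsequence $a,b,a,b$ with $a\neq b$, has length at most $2n-1$.
\end{fact}

All our lower bounds are certified in the following way.

\begin{definition}
A \emph{witness} for a finite family of real functions is a finite increasing list of points, at each of which one function, called the \emph{winner}, is strictly larger than all others. The witness has $N$ \emph{switches} if the winner changes $N$ times along the list.
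\end{definition}

A witness consists of finitely many strict inequalities, so it survives all sufficiently small perturbations of the functions.

\section{System Model}\label{sec:model}
We use the model of \cite{LUA}. Queries are answered instantly. After a sample with value $i$, the next query is sent after an exponential time with rate $\mu_i>0$. Suppose that an estimator reports $x_i(t)$ when the last sample is $i$ and has age $t$. By \cite[Theorems~5 and~6]{LUA},
\begin{align}\label{eq:mbf}
\e[\Delta]=\sum_{i}\mu_i\tilde\pi_i\int_0^\infty P_{i,x_i(t)}(t)e^{-\mu_it}\,dt,
\end{align}
where $\tilde\pi_i>0$ is the fraction of time during which the last sample is $i$. This fraction does not depend on the estimator.

A $p$-MAP estimator divides $[0,\infty)$ into at most $K_i$ intervals, called stages, on each of which $x_i$ is constant. It reports $i$ in the first stage. In each later stage, it reports a state that maximizes the corresponding part of the integral in \eqref{eq:mbf}. We call $j$ a \emph{MAP state} at age $t$ if $P_{ij}(t)=\max_kP_{ik}(t)$.

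\begin{definition}
$K_i^*=K_i^*(Q)$ is the least $K$ for which there are thresholds $0=\tau_0<\dots<\tau_K=\infty$ and states $i_1,\dots,i_K$ such that, after sample $i$, state $i_k$ is a MAP state throughout $[\tau_{k-1},\tau_k)$.
\end{definition}

\begin{lemma}\label{lem:basic}
Let $Q$ be irreducible and time-reversible.
\begin{enumerate}
\item[(a)] $K_i^*\leq 1+(S-1)\binom S2$.
\item[(b)] If $\{P_{ij}\}_j$ has a witness in $[0,\infty)$ with $N$ switches, then $K_i^*\geq N+1$.
\item[(c)] $K_i^*(Q')\geq K_i^*(Q)$ for every time-reversible $Q'$ sufficiently close to $Q$.
\item[(d)] For any positive sampling rates, a $p$-MAP estimator can attain the MBF of the MAP estimator if and only if $K_i\geq K_i^*$ for every $i$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:basic} is proved in Appendix~\ref{app:basic}. By part (d), $K_i^*$ is the number of stages needed for optimal freshness, whatever the sampling rates.

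\begin{remark}
Without time reversibility there is no bound in terms of $S$, even when $\bm\pi$ has a unique maximum. The directed three-state ring with unit rates has $P_{0j}(t)=\frac13+\frac23e^{-3t/2}\cos(\frac{\sqrt3}{2}t-\frac{2\pi j}{3})$, so it has witnesses with arbitrarily many switches. Lowering one rate slightly preserves a given witness and makes the stationary maximum unique.
\end{remark}

\section{Number of Stages for Stars and Birth and Death Chains}\label{sec:exact}
\subsection{Stars}
A star has a center $0$ and leaves $1,\dots,S-1$. Its only transitions have rates $q_{0j}=a_j>0$ and $q_{j0}=b_j>0$.

\begin{theorem}\label{thm:star}
For every $S\geq2$, the maximum of $K_i^*$ over all $S$-state stars and all states $i$ is $2S-2$.
\end{theorem}

Theorem~\ref{thm:star} is proved in Appendix~\ref{app:star}. Although the transition probabilities of a star contain up to $S$ exponentials, for generic rates any two of them from the same initial state cross at most twice.

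\subsection{Birth and Death Chains}
A BDC on $\{1,\dots,S\}$ has transitions only between neighbors. It has \emph{symmetric rates} if $q_{k,k+1}=q_{k+1,k}=c_k>0$ for $1\leq k<S$.

\begin{theorem}\label{thm:bdc}
For every $S\geq2$, the maximum of $K_i^*$ over all $S$-state BDCs with symmetric rates and all states $i$ is $\binom{S-1}{2}+1$.
\end{theorem}

Theorem~\ref{thm:bdc} is proved in Appendix~\ref{app:bdc}. In the extremal chain, ever slower links are attached alternately at the two ends. Each link drains probability from its own end and drives the MAP estimate to the other end. Thus, a source with $S-1$ parameters can need quadratically many stages.

\section{Number of Stages for General Time-Reversible CTMCs}\label{sec:general}
We first show that any upper envelope of exponential sums can be embedded in the MAP estimator of a symmetric chain. It is convenient to write exponentials as real powers of a variable $z>0$.

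\begin{theorem}\label{thm:real}
Let $\lambda_1,\dots,\lambda_L$ be real. Suppose that the functions $F_j(z)=\sum_{k=1}^Lc_{jk}z^{\lambda_k}$, $1\leq j\leq n$, have a witness in $(0,\infty)$ with $N$ switches. For every $S\geq2(n+L+1)$ and $\eta\in(0,1)$, there is a symmetric $S$-state generator, with all transition rates in $(1-\eta,1+\eta)$, such that $K_i^*\geq N+1$ for every state $i$.
\end{theorem}

Theorem~\ref{thm:real} is proved in Appendix~\ref{app:real}. Together with \eqref{eq:spec}, it shows that bounding $K_i^*$ is equivalent, up to a constant factor in $S$, to bounding the upper envelope of $S$ combinations of $S$ real exponentials. Next, we construct large envelopes with integer exponents.

\begin{theorem}\label{thm:poly}
Let $n\geq2$ and $D\geq5$ be integers, and let $m=\lfloor\min\{\sqrt{\log_2n},\sqrt{D/5}\}\rfloor$. There are $n$ real polynomials of degree at most $D$ that have a witness with at least $nDm/40$ switches.
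\end{theorem}

Theorem~\ref{thm:poly} is proved in Appendix~\ref{app:poly}. The basic block has one polynomial for each vertex of the cube $\{0,1\}^T$. Each edge in direction $s$ receives a short interval near the point $s$. There, the two polynomials of that edge lie above all the others and cross $m$ times. Every polynomial thus takes part in $mT$ switches.

The degree stays small because the polynomials are sums of shared terms, each of which depends on at most $m+1$ coordinates of the vertex. A term has to vanish to high order only at the points assigned to those coordinates. This gives degree $O(m^2+T)$, and the choice $T=m^2$ gains a factor of order $m$ over the count of coefficients. Combining the last two theorems gives our main result.

\begin{theorem}\label{thm:main}
For every $S\geq128$ and $\eta\in(0,1)$, there is a symmetric $S$-state generator, with all transition rates in $(1-\eta,1+\eta)$, such that
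\begin{align}
K_i^*>\frac{S^2\sqrt{\log_2S}}{2000}\qquad\text{for every state }i.
\end{align}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. We have not optimized the constant. Although the source is described by $\binom S2$ rates, a $p$-MAP estimator with optimal freshness needs $\Omega(S^3\sqrt{\log S})$ stages in total.

\begin{remark}
The lower bounds do not depend on ties in $\bm\pi$. Multiplying all rates out of one state of a symmetric chain by $1-\epsilon$ keeps it time-reversible and makes that state the unique stationary maximum. By Lemma~\ref{lem:basic}(c), no $K_i^*$ decreases when $\epsilon$ is small.
\end{remark}

\section{Conclusion}
We determined the worst-case number of stages of the MAP estimator exactly for stars and for BDCs with symmetric rates. For general time-reversible CTMCs, we showed that the finiteness result of \cite{LUA} cannot be sharpened to $O(S^2)$ stages, even arbitrarily close to the chain with equal rates. The true order lies between $S^2\sqrt{\log S}$ and $S^3$ and remains open. So does the worst case for BDCs with unrestricted rates, for which Theorem~\ref{thm:bdc} gives only a lower bound.

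\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Fix $i$, and put states $j$ and $k$ in the same class if $P_{ij}\equiv P_{ik}$. For states in different classes, $P_{ij}-P_{ik}$ has at most $S-1$ zeros, by \eqref{eq:spec} and Fact~\ref{fact:descartes}. These zeros cut $(0,\infty)$ into at most $1+(S-1)\binom S2$ open intervals. On each interval the MAP states form one fixed class. By continuity, they remain MAP states at its finite endpoints. This proves (a).

Two consecutive witness points with different winners lie in different stages, which proves (b).

For (c), choose one point in each of the open intervals above. Along these points the MAP class changes at least $K_i^*(Q)-1$ times. If $Q'$ is close to $Q$, its MAP states at each chosen point belong to the MAP class of $Q$ at that point. Distinct classes are disjoint, so $Q'$ needs at least $K_i^*(Q)$ stages.

For (d), all weights in \eqref{eq:mbf} are positive. Hence an estimator attains the MBF of the MAP estimator if and only if $x_i(t)$ is a MAP state for every $i$ and almost every $t$. For a $p$-MAP estimator, continuity then makes its value a MAP state throughout each stage of positive length, so $K_i\geq K_i^*$. Conversely, the thresholds in the definition of $K_i^*$ attain the MBF of the MAP estimator.

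\section{Proof of Theorem~\ref{thm:star}}\label{app:star}
\subsection{Spectral Formulas}
Suppose that the $b_j$ are distinct. The equation $Q\phi=-d\phi$ reads
\begin{align}\label{eq:stareig}
(b_j-d)\phi(j)=b_j\phi(0)\quad(j\geq1),\qquad \sum_{j\geq1}a_j\big(\phi(j)-\phi(0)\big)=-d\phi(0).
\end{align}
If $\phi(0)=0$, the first equations leave at most one nonzero entry, and the last equation forces it to vanish. Thus, every eigenvector has $\phi(0)\neq0$. It follows that the $d_l$ are distinct and differ from every $b_j$. Put $r_0(d)=1$ and $r_j(d)=b_j/(b_j-d)$. Then \eqref{eq:spec} becomes
\begin{align}\label{eq:starspec}
P_{ij}(t)=\pi_j\sum_lw_l\,r_i(d_l)r_j(d_l)e^{-d_lt},\qquad w_l=\phi_l(0)^2>0.
\end{align}
By \eqref{eq:stareig}, the positive $d_l$ are the solutions of
\begin{align}\label{eq:secular}
1+\sum_{j\geq1}\frac{a_j}{b_j-d}=0.
\end{align}
They therefore exceed $b_s$, where $s$ is the leaf with the smallest $b_j$. Consequently, for all $t\geq0$ and every leaf $i$,
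\begin{align}
\frac{P_{00}(t)}{\pi_0}-\frac{P_{0s}(t)}{\pi_s}&=\sum_{l\geq1}\frac{w_ld_l}{d_l-b_s}e^{-d_lt}>0,\label{eq:slow}\\
\frac{P_{ii}(t)}{\pi_i}-\frac{P_{i0}(t)}{\pi_0}&=\sum_{l\geq1}\frac{w_lb_id_l}{(b_i-d_l)^2}e^{-d_lt}>0.\label{eq:leaf}
\end{align}

\subsection{Upper Bound}
By Lemma~\ref{lem:basic}(c), we may assume that the $b_j$ are distinct and that the $\pi_j$ are distinct. We claim that $P_{ij}-P_{ik}$ has at most two positive zeros for $j\neq k$.

By \eqref{eq:starspec}, its $l$th coefficient has the sign of $\ell(d_l)\prod_x(b_x-d_l)$. Here $\ell$ is a nonzero polynomial of degree at most one, and $x$ ranges over the leaves that occur exactly once in the list $i,j,k$. If there are $\nu$ such leaves, Fact~\ref{fact:descartes} allows at most $\nu+1$ real zeros. There are three cases.
\begin{itemize}
\item If $i\in\{j,k\}$, then $\nu\leq1$.
\item If $i,j,k$ are distinct and include the center, then $\nu=2$, and $t=0$ is a zero.
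\item If $i,j,k$ are distinct leaves, then $\nu=3$, and $t=0$ is a zero of multiplicity at least two, since $q_{ij}=q_{ik}=0$.
\end{itemize}
This proves the claim.

The MAP state is unique at all but finitely many ages. Its successive values form a sequence that starts with $i$, ends with the state $i^*$ maximizing $\bm\pi$, and has no subsequence $a,b,a,b$.

If $i^*\neq i$, append $i$ to the sequence. This creates no subsequence $a,i,a,i$, since the original sequence would then contain $i,a,i,a$. By Fact~\ref{fact:ds}, the original length is at most $2S-2$. If $i^*=i$, then \eqref{eq:slow} or \eqref{eq:leaf} gives a state that is always less likely than $i$. That state never appears, so the length is at most $2(S-1)-1$.

\subsection{Lower Bound}
For $S=2$, take $a_1>b_1$ and $i=0$. Now let $S=n+2\geq3$ and $i=0$. Start from the star with $a_j=b_j=1$ for $1\leq j\leq n$ and $a_s=b_s=\frac12$ for $s=n+1$. Its stationary distribution is uniform. Write $p=P_{00}$ and $f=P_{01}=\dots=P_{0n}$.

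Merging the leaves $1,\dots,n$ gives a star with two leaves, whose rates $(a,b)$ are $(n,1)$ and $(\frac12,\frac12)$. Applying \eqref{eq:starspec} and \eqref{eq:secular} to it gives
\begin{align}
p(t)=\frac1S+C_1e^{-d_1t}+C_2e^{-d_2t},\qquad
f(t)=\frac1S+\frac{C_1e^{-d_1t}}{1-d_1}+\frac{C_2e^{-d_2t}}{1-d_2},
\end{align}
with $C_1,C_2>0$ and $\frac12<d_1<1<d_2$. The function $f'=p-f$ is a combination of two exponentials. It equals $1$ at $t=0$ and is negative for large $t$, so it has exactly one zero $t_0>0$. Together with \eqref{eq:slow}, this gives
\begin{align}\label{eq:leaves-win}
f(t)>p(t)>P_{0s}(t),\qquad t>t_0 .
\end{align}

We have $f(t)=\int_0^te^{-u}p(t-u)\,du$. Define
\begin{align}
W(t)=\int_0^tue^{-u}p(t-u)\,du=\int_0^te^{-u}f(t-u)\,du,\qquad \rho(t)=\frac{W(t)}{f(t)} .
\end{align}
Since $f$ increases on $[0,t_0]$, we have $\rho(t_0)<1$. On the other hand,
\begin{align}
W(t)-f(t)=\frac{C_1d_1}{(1-d_1)^2}e^{-d_1t}+O(e^{-t}),
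\end{align}
so $\rho(t)$ tends to $1$ from above. Choose $t_1>t_0$ with $\rho(t_1)>1$, and numbers $1<x_1<\dots<x_n=\rho(t_1)$. By continuity, there are $2n-1$ increasing ages in $(t_0,\infty)$ at which $\rho$ takes the values $x_1,\dots,x_n,\dots,x_1$.

Now perturb the rates of the first $n$ leaves to
\begin{align}
a_j=1-\epsilon(x_j^2+2),\qquad b_j=1-2\epsilon x_j .
\end{align}
In the perturbed star, $P_{0j}(t)=\int_0^ta_je^{-b_ju}P_{00}(t-u)\,du$. As $\epsilon\to0$, $P_{00}\to p$ uniformly on bounded intervals. Hence, for $1\leq j,k\leq n$,
\begin{align}
\lim_{\epsilon\to0}\frac{P_{0j}-P_{0k}}{\epsilon}=2(x_j-x_k)W-(x_j^2-x_k^2)f=f\cdot\big((\rho-x_k)^2-(\rho-x_j)^2\big).
\end{align}
Fix a small $\epsilon>0$. By this limit and \eqref{eq:leaves-win}, age $0$ and the chosen ages form a witness with winners $0,1,\dots,n,\dots,1$.

Since $a_j<b_j$, we have $\pi_j<\pi_0=\pi_s$ for $1\leq j\leq n$. The $b_j$ are now distinct and $b_s$ is the smallest, so \eqref{eq:slow} shows that the center is the unique MAP state at all large ages. Add one such age to the witness.

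Finally, increase $a_s$ by so little that this witness survives. Then $s$ is the unique stationary maximum, and it wins at a still later age. The winners are $0,1,\dots,n,\dots,1,0,s$, so $K_0^*\geq2n+2=2S-2$.

\section{Proof of Theorem~\ref{thm:bdc}}\label{app:bdc}
\subsection{Motion of the MAP State}
Fix $i$, and let $g_k=P_{i,k+1}-P_{ik}$ for $1\leq k<S$. With $c_0=c_S=0$, the forward equations give
\begin{align}
g_k'=c_{k-1}g_{k-1}-2c_kg_k+c_{k+1}g_{k+1},
\end{align}
which we write as $g'=Mg$.

Let $\mathcal U$ be the closed set of vectors $g$ for which there is an $r\in\{0,\dots,S-1\}$ with $g_k\geq0$ for $k\leq r$ and $g_k\leq0$ for $k>r$. Take such a vector, let $0<h\leq1/(4\max_kc_k)$, and put $\tilde g=(I+hM)g$. The matrix $I+hM$ is nonnegative, so $\tilde g\in\mathcal U$ if $r\in\{0,S-1\}$. Otherwise, $\tilde g_k\geq0$ for $k<r$, $\tilde g_k\leq0$ for $k>r+1$, and
\begin{align}
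\tilde g_r\geq\tfrac12g_r-\tfrac14|g_{r+1}|\geq\tfrac14g_r-\tfrac12|g_{r+1}|\geq\tilde g_{r+1}.
\end{align}
So again $\tilde g\in\mathcal U$. Since $g(0)\in\mathcal U$ and $(I+tM/n)^n\to e^{tM}$, we have $g(t)\in\mathcal U$ for all $t\geq0$.

By Fact~\ref{fact:tp}, $s^+(g(t))\leq1$ for $t>0$. A nonzero vector with two zero entries has $s^+\geq2$. Hence at most one $g_k$ vanishes at any positive age.

As $t\to0$, $P_{ij}(t)$ is asymptotic to a positive multiple of $t^{|i-j|}$. Thus, for some constants $C_k>0$,
\begin{align}\label{eq:order}
g_k(t)\sim C_kt^{i-k-1}\quad(k<i),\qquad g_k(t)\sim-C_kt^{k-i}\quad(k\geq i).
\end{align}
In particular, each $g_k$ has finitely many zeros. Away from these zeros, the MAP state is unique and equals $1+|\{k:g_k(t)>0\}|$. It follows that the MAP state moves only between neighbors, and that
\begin{align}\label{eq:KZ}
K_i^*=1+\sum_{k=1}^{S-1}Z_k,
\end{align}
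where $Z_k$ is the number of sign changes of $g_k$ on $(0,\infty)$.

\subsection{Upper Bound}
With $\psi_1=1$, the first $S-1$ rows of $Q\psi=-d\psi$ define $\psi_j$ as a polynomial in $d$ of degree $j-1$, with $\psi_j(0)=1$. Hence the eigenvalues are simple, and
\begin{align}
g_k(t)=\sum_lw_l\,\psi_i(d_l)\big(\psi_{k+1}(d_l)-\psi_k(d_l)\big)e^{-d_lt},\qquad w_l>0 .
\end{align}
The polynomial $\psi_i(\psi_{k+1}-\psi_k)$ has degree $i+k-1$ and vanishes at $0$. The coefficients of $g_k$ therefore have at most $i+k-2$ sign changes. We apply Fact~\ref{fact:descartes} and subtract the multiplicity at $t=0$ given by \eqref{eq:order}. This gives
\begin{align}\label{eq:Z}
Z_k\leq2k-1\quad(k<i),\qquad Z_k\leq2i-2\leq2k-2\quad(k\geq i).
\end{align}
So $Z_k\leq2k-1$ in all cases. Applied to the reflected chain, this gives $Z_k\leq2(S-k)-1$.

After reflecting if necessary, we may assume that the final MAP state is at least $i$. For $k<i$, the function $g_k$ is then positive at both small and large ages, so $Z_k$ is even. By \eqref{eq:Z},
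\begin{align}
Z_k\leq\min\{2k-2,\;2(S-k)-1\},\qquad 1\leq k<S .
\end{align}
The two entries of the minimum add up to $2S-3$, so the minimum lies in $\{0,\dots,S-2\}$. The first entries are distinct even numbers and the second entries are distinct odd numbers, so the $S-1$ minima are distinct. Their sum is therefore $\binom{S-1}{2}$, and \eqref{eq:KZ} gives the upper bound.

\subsection{Lower Bound}
We show by induction on $S$ that some symmetric BDC, from some state $i$, has a witness with at least $\binom{S-1}{2}$ switches whose last winner is an end state. For $S=2$, the single age $0$ is such a witness.

Given such a chain on $S$ states, reflect it if necessary so that the last winner is $S$. Attach a state $S+1$ with $c_S=\epsilon$. For small $\epsilon>0$, the witness survives.

Let $d$ be the smallest positive eigenvalue of $-Q$ for the new chain, with unit eigenvector $\phi\perp\bm1$. At $\epsilon=0$, the kernel of the generator is two-dimensional. Hence, as $\epsilon\to0$, we have $d\to0$, and with a suitable choice of sign, $\phi$ tends to a positive multiple of $(1,\dots,1,-S)$. Fix $\epsilon$ so small that also $\phi(j)>0$ for $j\leq S$. Summing the first $k$ rows of $Q\phi=-d\phi$ gives
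\begin{align}
c_k\big(\phi(k+1)-\phi(k)\big)=-d\sum_{j\leq k}\phi(j)<0,\qquad 1\leq k\leq S .
\end{align}
Thus $\phi$ is strictly decreasing. Since
\begin{align}
P_{ij}(t)=\frac1{S+1}+e^{-dt}\big(\phi(i)\phi(j)+o(1)\big)\qquad(t\to\infty)
\end{align}
and $\phi(i)>0$, the final MAP state is $1$.

After the last point of the old witness, the MAP state must travel from $S$ to $1$ in unit steps. This adds at least $S-1$ switches, for a total of at least $\binom S2$, and the last winner is again an end state. Lemma~\ref{lem:basic}(b) completes the proof.

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}
We construct the eigenvectors of the generator. One slow eigenvector confines the MAP state to a set of $n$ states at the ages of interest, and the others reproduce the functions $F_j$ on that set.

\subsection{Initial Vectors}
Partition the states into sets $C_+,C_-,A_+,A_-$ with $|C_\pm|=n$ and $|A_\pm|\geq L+1$. Label each of $C_+$ and $C_-$ by $1,\dots,n$, and let $H_\sigma=C_\sigma\cup A_\sigma$ for $\sigma=\pm$.

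Choose a unit vector $w_0\perp\bm1$ that is constant on each of the four sets, has sign $\sigma$ on $H_\sigma$, and is twice as large in absolute value on $C_\sigma$ as on $A_\sigma$. There is then a $\kappa\in(0,1)$ such that
\begin{align}\label{eq:kappa}
w_0(i)\big(w_0(j)-w_0(l)\big)\geq\kappa\qquad(i\in H_\sigma,\ j\in C_\sigma,\ l\notin C_\sigma).
\end{align}
For each $\sigma$, choose orthonormal vectors $w_{\sigma,1},\dots,w_{\sigma,L}$ with zero sum, supported on $A_{-\sigma}$. Let $\alpha$ range over $0$ and the pairs $(\sigma,k)$. The vectors $w_\alpha$ are orthonormal, orthogonal to $\bm1$, and constant on each of $C_+$ and $C_-$.

The number of switches is unchanged if we rescale $z$, multiply all $F_j$ by a power of $z$, or subtract their average. We may therefore assume that the witness lies in $(0,\kappa/4)$, that every $\lambda_k\geq1$, and that $\sum_jc_{jk}=0$ for every $k$. Put $\lambda_0=0$ and $\lambda_{\sigma,k}=\lambda_k$.

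\subsection{Two Perturbations}
First, rotate the vectors by setting
\begin{align}
v_\alpha=e^{\theta R}w_\alpha,\qquad R=\sum_{\sigma,k}\sigma\big(w_0w_{\sigma,k}^T-w_{\sigma,k}w_0^T\big).
\end{align}
As $R$ is skew-symmetric, the $v_\alpha$ are orthonormal. They lie in the span of the $w_\alpha$, so they are orthogonal to $\bm1$ and constant on each of $C_+$ and $C_-$. Since $Rw_{\sigma,k}=\sigma w_0$ and $w_{\sigma,k}$ vanishes on $H_\sigma$,
\begin{align}\label{eq:rot}
v_{\sigma,k}(i)=\theta|w_0(i)|+O(\theta^2),\qquad i\in H_\sigma .
\end{align}

Second, let $y_0=0$, and let $y_{\sigma,k}$ have entries $c_{1k},\dots,c_{nk}$ on $C_\sigma$ and zeros elsewhere. Each $y_\alpha$ is orthogonal to $\bm1$ and to all the rotated vectors. Hence the vectors $v_\alpha+\epsilon y_\alpha$ have Gram matrix $I+O(\epsilon^2)$. The Gram--Schmidt process turns them into orthonormal vectors
\begin{align}
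u_\alpha=v_\alpha+\epsilon y_\alpha+O(\epsilon^2),\qquad u_\alpha\perp\bm1 .
\end{align}

Define $E(z)=\sum_\alpha z^{\lambda_\alpha}u_\alpha u_\alpha^T$. Let $z$ be a witness point, and let $i\in H_\sigma$ and $j\in C_\sigma$. The terms with $\alpha\neq0$ form a matrix of operator norm at most $z<\kappa/4$. By \eqref{eq:kappa}, for all small $\theta$ and $\epsilon$,
\begin{align}
E_{ij}(z)>E_{il}(z),\qquad l\notin C_\sigma .
\end{align}
For $l\in C_\sigma$, we have $v_\alpha(j)=v_\alpha(l)$ for every $\alpha$. So by \eqref{eq:rot},
\begin{align}
E_{ij}(z)-E_{il}(z)&=\epsilon\sum_{k=1}^Lz^{\lambda_k}v_{\sigma,k}(i)(c_{jk}-c_{lk})+O(\epsilon^2)\nonumber\\
&=\epsilon\Big(\theta|w_0(i)|\big(F_j(z)-F_l(z)\big)+O(\theta^2)\Big)+O(\epsilon^2).
\end{align}
Fix a small $\theta>0$, and then a small $\epsilon>0$. At every witness point, and for every $i\in H_\sigma$, row $i$ of $E(z)$ now has a unique largest entry. It lies at the state of $C_\sigma$ whose label is the winner among the $F_j$.

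\subsection{The Generator}
Let $\Pi$ be the orthogonal projector onto the vectors orthogonal to $\bm1$ and to all $u_\alpha$. Choose $M$ so large that adding $z^M\Pi$ to $E(z)$ preserves these unique row maxima at all witness points. Set
\begin{align}
B=\sum_\alpha\lambda_\alpha u_\alpha u_\alpha^T+M\Pi,\qquad Q=\bm1\bm1^T-SI-\beta B,
\end{align}
where $\beta>0$ satisfies $\beta\max_{i,j}|B_{ij}|<\eta$. Then $Q$ is symmetric, $Q\bm1=\bm0$, and the off-diagonal entries of $Q$ lie in $(1-\eta,1+\eta)$. Thus $Q$ is an irreducible generator, and
\begin{align}
P(t)=\frac1S\bm1\bm1^T+e^{-St}\big(E(z)+z^M\Pi\big),\qquad z=e^{-\beta t}.
\end{align}
The witness points correspond, in reverse order, to positive ages. These ages form a witness with $N$ switches for every row of $P(t)$, and Lemma~\ref{lem:basic}(b) applies.

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\subsection{The Basic Block}
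Let $T=m^2$ and $[T]=\{1,\dots,T\}$. We construct polynomials $f_A$, $A\subseteq[T]$, of degree at most $5m^2$, with a witness that has at least $mT2^{T-1}$ switches.

Fix points $-\frac12\leq y_0<\dots<y_m\leq\frac12$ and a polynomial $Z$ of degree at most $m$ with $Z(y_l)=(-1)^l$. For $B\subseteq[T]$, let $v(B)=\sum_{r\in B}2^r$. These numbers are distinct even integers. Since $v(B)$ is linear in the indicators of the events $r\in B$, expanding in these indicators gives
\begin{align}\label{eq:expand}
y^2-(y-v(B))^2=\sum_{J\subseteq B,\ |J|\leq2}\gamma_J(y),\qquad
Z(y-v(B))=\sum_{J\subseteq B,\ |J|\leq m}\zeta_J(y).
\end{align}
The polynomials $\gamma_J$ and $\zeta_J$ do not depend on $B$, and their degrees are at most $1$ and $m$, respectively.

For $s\in[T]$ and $J\subseteq[T]\setminus\{s\}$, define
\begin{align}
\Lambda_s(x)=\prod_{r\in[T]\setminus\{s\}}\Big(\frac{x-r}{s-r}\Big)^2,\qquad
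\Phi_{s,J}(x)=\prod_{r\in J}\Big(\frac{x-r}{s-r}\Big)^{m+1}.
\end{align}
Both equal $1$ at $x=s$. For a parameter $\delta>0$, let
\begin{align}
G_{s,J}(x)&=\delta^{-1}\gamma_J\Big(\frac{x-s}{\delta}\Big)\Lambda_s(x)\Phi_{s,J}(x), &&|J|\leq2,\\
H_{s,J}(x)&=\delta^{m}\zeta_J\Big(\frac{x-s}{\delta}\Big)\Phi_{s,J}(x), &&|J|\leq m,
\end{align}
and set
\begin{align}\label{eq:fA}
f_A=\sum_{s\in[T]}\ \sum_{\substack{J\subseteq A\setminus\{s\}\\|J|\leq2}}G_{s,J}
\;+\;\sum_{s\in A}\ \sum_{\substack{J\subseteq A\setminus\{s\}\\|J|\leq m}}H_{s,J}.
\end{align}
The first sum will bring one pair of polynomials to the top, and the second will make that pair alternate. The degrees satisfy
\begin{align}
\deg G_{s,J}\leq1+2(T-1)+2(m+1)\leq5m^2,\qquad \deg H_{s,J}\leq m+m(m+1)\leq5m^2 .
\end{align}

\subsection{The Witness}
Fix $r\in[T]$ and $y\in\mathbb R$. We evaluate each term at $x=r+\delta y$ as $\delta\to0$, with all other quantities fixed. For $s=r$,
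\begin{align}\label{eq:own}
G_{r,J}(x)=\delta^{-1}\gamma_J(y)+O(1),\qquad H_{r,J}(x)=\delta^m\zeta_J(y)+O(\delta^{m+1}).
\end{align}
For $s\neq r$, we have
\begin{align}
\delta^{-1}\gamma_J\Big(\frac{x-s}{\delta}\Big)=O(\delta^{-2}),\qquad \Lambda_s(x)=O(\delta^2),\qquad \delta^m\zeta_J\Big(\frac{x-s}{\delta}\Big)=O(1).
\end{align}
Also, $\Phi_{s,J}(x)$ is bounded, and it is $O(\delta^{m+1})$ if $r\in J$. Hence, for $s\neq r$,
\begin{align}\label{eq:other}
G_{s,J}(x),\ H_{s,J}(x)=\begin{cases}O(1),&r\notin J,\\ O(\delta^{m+1}),&r\in J.\end{cases}
\end{align}
From \eqref{eq:expand}, \eqref{eq:own} and \eqref{eq:other}, for every $B\subseteq[T]$,
\begin{align}\label{eq:coarse}
f_B(r+\delta y)=\delta^{-1}\Big(y^2-\big(y-v(B\setminus\{r\})\big)^2\Big)+O(1).
\end{align}

Now let $r\notin A$. Every term of $f_A$ in \eqref{eq:fA} also occurs in $f_{A\cup\{r\}}$. The additional terms of $f_{A\cup\{r\}}$ are the $H_{r,J}$ with $J\subseteq A$ and $|J|\leq m$, together with terms that have $s\neq r$ and $r\in J$. Therefore,
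\begin{align}\label{eq:fine}
f_{A\cup\{r\}}(r+\delta y)-f_A(r+\delta y)=\delta^mZ\big(y-v(A)\big)+O(\delta^{m+1}).
\end{align}

Consider the finitely many points
\begin{align}
x_{r,A,l}=r+\delta\big(v(A)+y_l\big),\qquad r\in[T],\quad A\subseteq[T]\setminus\{r\},\quad 0\leq l\leq m,
\end{align}
and take $\delta$ sufficiently small. At $y=v(A)+y_l$, the distance $|y-v(B\setminus\{r\})|$ is at most $\frac12$ for $B\in\{A,A\cup\{r\}\}$ and at least $\frac32$ for every other $B$. By \eqref{eq:coarse}, $f_A$ and $f_{A\cup\{r\}}$ exceed all the other polynomials at $x_{r,A,l}$. By \eqref{eq:fine}, the winner is $f_{A\cup\{r\}}$ for even $l$ and $f_A$ for odd $l$.

Thus each of the $T2^{T-1}$ pairs $(r,A)$ contributes $m$ switches. For small $\delta$, different pairs occupy disjoint intervals. The witness therefore has at least $N_0=m^32^{m^2-1}$ switches.

\subsection{Increasing the Degree and the Number of Polynomials}
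Let $h=\lfloor D/(5m^2)\rfloor$ and $R=\lfloor n/2^{m^2}\rfloor$. Both are at least $1$, by the choice of $m$.

After an affine change of variable, the witness lies in $(-1,1)$. The Chebyshev polynomial of degree $h$ maps each of $h$ consecutive subintervals of $[-1,1]$ monotonically onto $[-1,1]$. Substituting it into the $f_A$ gives polynomials $\tilde f_A$ of degree at most $D$, which have a witness in $(-1,1)$ with at least $hN_0$ switches.

Next, take the $R2^{m^2}\leq n$ polynomials
\begin{align}
\tilde f_A(x-4k)+C\big(x^2-(x-4k)^2\big),\qquad 1\leq k\leq R,\quad A\subseteq[T].
\end{align}
On $(4k-1,4k+1)$, the added term of copy $k$ exceeds that of every other copy by at least $8C$. For large $C$, the $R$ translates of the witness together form a witness. Adding sufficiently negative constant polynomials brings the number of polynomials to $n$ without changing any winner. The number of switches is at least
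\begin{align}
RhN_0\geq\frac{n}{2\cdot2^{m^2}}\cdot\frac{D}{10m^2}\cdot m^32^{m^2-1}=\frac{nDm}{40}.
\end{align}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $n=\lfloor S/4\rfloor\geq32$ and $D=n-2$. Then $n,D\geq S/5$ and $D/5\geq\log_2n$. So in Theorem~\ref{thm:poly} we have $m=\lfloor\sqrt{\log_2n}\rfloor\geq2$, and
\begin{align}
\log_2S\leq\log_2n+3<(m+1)^2+3\leq4m^2 .
\end{align}
That theorem gives $n$ polynomials of degree at most $D$, with a witness that has
\begin{align}
N\geq\frac{nDm}{40}\geq\frac{S^2\sqrt{\log_2S}}{2000}
\end{align}
switches. Translate the variable so that the witness points are positive. The polynomials use $L=D+1$ exponents, and $2(n+L+1)=4n\leq S$. Theorem~\ref{thm:real} now gives the required generator.

\end{document}
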